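# Learning with Non-convex, Non-Lipschitz Losses and Constraints at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification problems whose loss and constraints are functions of the confusion matrix. The regret bound of Narasimhan (2018) assumes convexity, Lipschitz continuity, smoothness and strong duality. We replace these four assumptions with a single one-sided stability condition. It holds for every bounded convex function, every Lipschitz function, the KL quantification error, and many functions that are neither convex nor Lipschitz. Given $m$ examples, $n$ classes of probability at least $p$, and a class probability model with error at most $\rho$, our algorithm has regret and constraint violation
$$O\Big(R\Big[\frac{\rho}{p}+\sqrt{\frac{n\log(n/\delta)}{mp}}\Big]\Big)$$
with probability $1-\delta$, where $R$ is the stability constant. The number of constraints is arbitrary. A lower bound shows that the dependence on every parameter is optimal, including the logarithm. For Lipschitz functions, convex or not, a variant reduces Narasimhan's sampling term from $\widetilde O(n^3/\sqrt m)$ to the optimal $O(n/\sqrt m)$.

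## 1 INTRODUCTION

A classifier often has to perform well on one function of its confusion matrix while keeping several others within limits. Many such functions are irregular:

- **Class imbalance:** The G-mean loss is convex and bounded, but its derivative diverges as the recall of a class approaches zero.
- **Quantification:** The KL divergence between the true and predicted class frequencies is neither Lipschitz nor bounded.
- **Retrieval:** The macro $F_1$ loss is a sum of ratios and is not convex.
- **Service guarantees:** Requiring that 90% of the classes reach a given recall defines a non-convex feasible set.

We ask how many examples are needed to solve problems built from such functions.

Narasimhan [1] gave a consistent algorithm, COCO, for a convex loss and $K$ convex constraints. Suppose that these are smooth and $G$-Lipschitz in $\ell_1$, and that strong duality holds with multipliers at most $B_0/2$. Then Theorems 1 and 2 of [1] bound the regret by
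$$O\big(G(1+KB_0)\,\mathbf E\|\widehat\eta(X)-\eta(X)\|_1\big)+\widetilde O(n^3/\sqrt m), \tag{1}$$
where $\widehat\eta$ estimates the class probabilities $\eta$. The first two examples must be smoothed before (1) applies, and the last two are not covered.

We improve this result in three ways. First, we obtain a $1/\sqrt m$ rate for a class that contains all four examples, without smoothing or a constraint qualification. Second, we show that our bound is the minimax rate for this class. It is also the minimax rate for the subclass of unconstrained bounded convex losses, so constraints and non-convexity cost only a constant factor in the worst case. Third, under the hypotheses of (1), we replace $n^3$ by $n$ and remove the logarithmic factors.

The key idea is to learn a classifier whose confusion matrix dominates, in every entry, a slightly scaled-down matrix that is exactly feasible and has loss at most the optimum. This goal does not involve the shape of the loss. The main technical step is a relative deviation bound for the whole set of achievable confusion matrices. Its complexity term is $n\log n$, although the set can have dimension of order $n^2$.

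**Related Work.** COCO builds on the unconstrained framework of Narasimhan et al. [2]. The closest later works are Tavker et al. [3], who reduce the number of cost-sensitive subproblems, and Narasimhan et al. [4], who add methods for non-smooth problems. Their rates concern Lipschitz convex metrics and, in [4], ratios of linear metrics. Chzhen et al. [5] treat linear objectives and constraints under Slater's condition. Kotłowski et al. [6, 7] give online algorithms and online-to-batch bounds for unconstrained smooth concave and linear-fractional utilities. On those narrower classes their bounds can have a better dependence on $n$ than ours. Particular non-convex problems are treated in [8, 9].

Several of our tools are borrowed. Algorithm 2 adapts the multiplicative-weights approach to stochastic covering of Devanur et al. [10] and Agrawal and Devanur [11], which is related to Blackwell approachability [12]. Shrinking towards the interior to control a bounded convex function appears in [13]. Lemma 7 combines chaining [14] with an Occam-type union bound [15]. General bounds for maxima of function classes, with additional logarithms, follow from [16]. The lower bounds use hypercube priors in the style of Assouad [17].

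## 2 PRELIMINARIES

**Notations:** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $u_+=\max(u,0)$. Inequalities, norms and inner products of matrices are entrywise.

Examples $(X,Y)$ are drawn from a distribution $D$ on $\mathcal X\times[d]$, and a classifier is a map $h:\mathcal X\to\Delta_n$. Here $d,n\ge2$, and $d=n$ except in the extension to fairness. Let $\eta_i(x)=\mathbf P(Y=i\mid X=x)$ and $\pi_i=\mathbf P(Y=i)$. The confusion matrix of $h$ is $C[h]=\mathbf E[\eta(X)h(X)^\top]$.

The loss $L(h)=\psi(C[h])$ and the constraints $g_k(h)=\phi_k(C[h])$ are given by functions $\psi,\phi_k:\mathcal P\to[0,\infty]$. The domain $\mathcal P$ is either the set of all $d\times n$ probability matrices or, when the formulas involve $\pi$ as in [1], the subset with row sums $\pi$. Section 3.3 removes the need to know $\pi$. We wish to solve
$$\min_h L(h)\quad\text{s.t.}\quad g_k(h)\le\epsilon_k\ \ \forall k\in[K]. \tag{OP1}$$
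As in [1], an optimal feasible $h^*$ is assumed to exist, and we write $L^*=L(h^*)<\infty$. We take the functions to be lower semicontinuous, only so that the minima in Algorithm 1 are attained.

The learner receives $m\ge2$ i.i.d. examples and a model $\widehat\eta:\mathcal X\to\Delta_d$. The model is trained on separate data and is treated as fixed.

**Definition.** For $R>0$, a function $F$ is *$R$-stable* if, for all $C,\Gamma\in\mathcal P$ and $\kappa>0$,
$$C\ge e^{-\kappa}\Gamma\quad\Longrightarrow\quad F(C)\le F(\Gamma)+R\kappa .$$

The premise says that
$$C=(1-\alpha)\Gamma+\alpha C',\qquad C'\in\mathcal P,\quad \alpha=1-e^{-\kappa}\le\kappa. \tag{2}$$
Thus a small contamination may increase $F$ only slightly. It may decrease $F$ by any amount.

**Example 1 (Bounded convex and Lipschitz functions).** By (2), every convex $F:\mathcal P\to[0,R]$ is $R$-stable. The G-mean, H-mean, Q-mean and min-max losses are therefore 1-stable. A function that is $G$-Lipschitz in $\ell_1$ is $2G$-stable.

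**Example 2 (Fractional-convex losses).** Let $F=f/f'$, where $f:\mathcal P\to[0,R]$ is convex and $f'\ge b>0$ is concave. The convex function $f-F(\Gamma)f'$ vanishes at $\Gamma$ and is at most $R$, so it is at most $\alpha R$ at $C$. Hence $F$ is $(R/b)$-stable.

**Example 3 (Quantification).** Let $c_j(C)$ be the $j$th column sum. The KL error $\sum_j\pi_j\ln(\pi_j/c_j(C))$ is 1-stable, since $c_j(C)\ge e^{-\kappa}c_j(\Gamma)$.

**Example 4 (Non-convex functions).** Minima, maxima and all other order statistics of $R$-stable functions are $R$-stable. So any quantile of the class-wise errors is 1-stable. So is the G-mean loss computed after discarding the worst class, which in general is neither convex nor Lipschitz. For $F_j(C)=2C_{jj}/(\pi_j+c_j(C))$, equation (2) gives
$$F_j(C)\ge F_j(\Gamma)\Big(1-\alpha\frac{\pi_j+c_j(C')}{\pi_j+c_j(C)}\Big)\ge F_j(\Gamma)-\alpha\Big(1+\frac{c_j(C')}{\pi_j}\Big).$$
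Hence the macro $F_1$ loss $1-\frac1n\sum_jF_j$ is $\big(1+1/(n\min_j\pi_j)\big)$-stable.

## 3 ALGORITHMS

Take disjoint subsamples $S_1,S_2$ of size $T=\lfloor m/2\rfloor$. We use $S_1$ to select a target matrix and $S_2$ to build a classifier that nearly dominates it.

Both steps use a partition of the $dn$ cells into $r$ blocks of size $s$. *Column mode* is for stable functions and *cell mode* is for Lipschitz functions. Table 1 gives the parameters for a confidence level $\delta\in(0,1)$.

Table 1: The two modes.

| | Column mode | Cell mode |
|---|---|---|
| Blocks | columns ($r=n$, $s=d$) | single cells ($r=dn$, $s=1$) |
| $p$ | a known positive lower bound on $\min_i\pi_i$ | $1$ |
| $J$ | $2n\ln(44dn/\delta)$ | $8dn+2\ln(4/\delta)$ |
| Model error $\rho$ | $\mathbf E\Vert\widehat\eta(X)-\eta(X)\Vert_\infty$ | $\frac12\mathbf E\Vert\widehat\eta(X)-\eta(X)\Vert_1$ |

In both modes, put
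$$\tau=\sqrt{\frac{J}{pT}},\qquad a=e^{-\tau},\qquad \sigma=\frac{J}{\tau T}=p\tau .$$
Let $\mathcal W$ be the set of non-negative matrices whose entries sum to at most 1 on each block, and let
$$N(A)=\max_{W\in\mathcal W}\langle W,A\rangle=\sum_{\text{blocks }b}\ \max_{c\in b}\,(A_c)_+ .$$
For a gain matrix $W$, define $f_W(x)=\max_j\sum_i\widehat\eta_i(x)W_{ij}$. The plug-in classifier $h_W$ predicts the smallest maximizing $j$. Let $V(W)=\mathbf Ef_W(X)$, and let $\widehat V(W)$ be the average of $f_W$ on $S_1$.

### 3.1 Selecting a Target

We measure how far a matrix is from being achievable by its *deficiency*
$$\operatorname{def}(\Gamma)=\max_{W\in\mathcal W}\big\{a\langle W,\Gamma\rangle-\widehat V(W)\big\}\ge0 .$$
Algorithm 1 offers two rules. The first takes an upper bound $\bar\rho$ on $\rho$. The second takes a penalty $\Lambda$ and needs no knowledge of $\rho$.

**Algorithm 1** SELECT

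1. Let $\mathcal F=\{\Gamma\in\mathcal P:\phi_k(\Gamma)\le\epsilon_k\ \forall k\}$.
2. Apply one of the following rules.
   - *Tolerance rule:* minimize $\psi(\Gamma)$ over $\Gamma\in\mathcal F$ with $\operatorname{def}(\Gamma)\le\bar\rho+\sigma$.
   - *Penalty rule:* minimize $\psi(\Gamma)+\Lambda\operatorname{def}(\Gamma)/p$ over $\Gamma\in\mathcal F$.
3. Output a minimizer $\widehat\Gamma$, or any element of $\mathcal P$ if the problem is infeasible.

By the minimax theorem,
$$\operatorname{def}(\Gamma)=\min_{u_1,\dots,u_T\in\Delta_n}N\Big(a\Gamma-\frac1T\sum_{x_t\in S_1}\widehat\eta(x_t)u_t^\top\Big).$$
For convex $\psi$ and $\phi_k$, Algorithm 1 is therefore one convex program with $O(Tn+dn)$ variables. For fractional-convex $\psi$, the tolerance rule can be solved by bisection. For general non-convex functions our guarantees are statistical, and we do not claim that this step is efficient.

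### 3.2 Covering the Target

Algorithm 2 makes one pass over $S_2$, in time $O(Tdn)$. It raises the gain of cells that have fallen behind the target.

**Algorithm 2** COVER$(\Gamma)$

1. Set $\theta^0=0$.
2. For the examples $(x_t,y_t)$ of $S_2$, $t=1,\dots,T$:
   - Set $W^t_c=e^{\theta^{t-1}_c}\big/\big(1+\sum_{c'\in b}e^{\theta^{t-1}_{c'}}\big)$, where $b$ is the block of $c$.
   - Set $h^t=h_{W^t}$, and let $Z^t$ be the indicator matrix of the cell $(y_t,h^t(x_t))$.
   - Set $\theta^t=\theta^{t-1}+\tau(a^5\Gamma-Z^t)$.
3. Let $h^0=\frac1T\sum_th^t$ and $\bar Z=\frac1T\sum_tZ^t$.
4. In cell mode, output $\bar h=h^0$. In column mode, output
$$\bar h=\frac{h^0+q}{1+\|q\|_1},\qquad q_j=\frac1p\max_i\,(a^5\Gamma_{ij}-\bar Z_{ij})_++\frac\tau n .$$

The last step explains the choice of columns as blocks. Mixing in the constant prediction $j$ raises all entries of column $j$ at once, so we pay only for the largest shortfall in each column.

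### 3.3 Extension to Fairness Constraints

With $M$ protected groups, let the rows be the $d=Mn$ pairs of a group and a label. When the group is part of the instance, $\widehat\eta$ puts its class probabilities on the rows of that group. This leaves $\rho$ unchanged.

Fairness criteria depend on matrices normalized by unknown probabilities. In general, partition the rows into strata $z$ with probabilities $\mu_z$. The strata may be groups, group-label pairs or classes. Let $P[h]$ be $C[h]$ with each stratum divided by $\mu_z$. Suppose that $\psi$ and $\phi_k$ are functions of $P[h]$, and let $\mathcal P$ now be the set of non-negative matrices with mass one on each stratum. The definition of stability is unchanged, and (2) still holds.

Let $\widehat\mu_z$ be the frequency of $z$ in $S_1$, and let $\Gamma(P)$ be $P$ with each stratum multiplied by $a^2\widehat\mu_z$. We run Algorithm 1 over $P\in\mathcal P$, using $\operatorname{def}(\Gamma(P))$, and pass $\Gamma(\widehat P)$ to Algorithm 2.

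## 4 CONSISTENCY GUARANTEES

All proofs are in the appendix. The first result does not mention a loss. It says that every achievable matrix has small deficiency, and that every matrix of small deficiency can nearly be achieved.

**Theorem 1 (Guarantee for COVER).** *With probability at least $1-\delta/2$ over $S_1$, both of the following hold.*

*(i) $\operatorname{def}(C[h])\le\rho+\sigma$ for every classifier $h$.*

*(ii) Let $\Gamma\in[0,1]^{d\times n}$ be any matrix, of total mass one in cell mode, and put $\kappa=9\tau+(\operatorname{def}(\Gamma)+\rho)/p$. With probability at least $1-\delta/2$ over $S_2$, the output of* COVER$(\Gamma)$ *satisfies*
$$C[\bar h]\ge e^{-\kappa}\Gamma\ \ \text{in column mode},\qquad \|C[\bar h]-\Gamma\|_1\le2\kappa\ \ \text{in cell mode}.$$

**Stable Losses with Constraints.** Let $\bar h$ be the output of COVER$(\widehat\Gamma)$. The following is our main result.

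**Theorem 2 (Regret Bound for Stable Functions).** *Let $\psi,\phi_1,\dots,\phi_K$ be $R$-stable. Use column mode, so that $\tau=\sqrt{2n\ln(44dn/\delta)/(pT)}$.*

*(a) Use the tolerance rule with $\bar\rho\ge\rho$. Then with probability at least $1-\delta$,*
$$L(\bar h)\le L^*+R\Big(\frac{2\bar\rho}p+10\tau\Big),\qquad g_k(\bar h)\le\epsilon_k+R\Big(\frac{2\bar\rho}p+10\tau\Big)\quad\forall k .$$

*(b) Suppose that for some $B\ge0$,*
$$L(h)+B\max_k\,(g_k(h)-\epsilon_k)_+\ge L^*\quad\text{for all }h. \tag{3}$$
*Use the penalty rule with $\Lambda=2(1+B)R$. Then with probability at least $1-\delta$,*
$$L(\bar h)\le L^*+(3+2B)R\Big(\frac\rho p+10\tau\Big),\qquad g_k(\bar h)\le\epsilon_k+4R\Big(\frac\rho p+10\tau\Big)\quad\forall k .$$

Part (a) requires no duality and no strictly feasible point. Condition (3) holds with $B=0$ when there are no constraints. It holds with any $B\ge\|\lambda^*\|_1$ under strong duality with optimal multipliers $\lambda^*$, which is the assumption of [1]. The method is consistent when $\bar\rho\to0$ in (a), or when $\rho\to0$ in (b). Since Theorem 1 is uniform in the target, the loss and constraints may even be chosen after inspecting $S_1$.

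**Lipschitz Losses with Constraints.** For Lipschitz functions, no lower bound on the class probabilities is needed.

**Theorem 3 (Regret Bound for Lipschitz Functions).** *Let $\psi,\phi_1,\dots,\phi_K$ be $G$-Lipschitz in $\ell_1$, and use cell mode. Then both parts of Theorem 2 hold with $R=2G$, $p=1$,*
$$\rho=\tfrac12\mathbf E\|\widehat\eta(X)-\eta(X)\|_1\quad\text{and}\quad\tau=\sqrt{\big(8dn+2\ln(4/\delta)\big)/T}.$$

Under the hypotheses of (1), part (b) applies with $B=KB_0/2$. It retains the model error term of (1), up to a constant, and has a sampling term of order $n/\sqrt m$.

**Consistency under Fairness Constraints.**

**Theorem 4 (Regret Bound with Unknown Normalizers).** *In the setting of Section 3.3, use column mode and suppose $\tau\le1/4$. Then Theorem 2 holds with $16\tau$ in place of $10\tau$, with probability at least $1-2\delta$.*

With $M$ groups the sampling term is of order $\sqrt{n\ln(nM/\delta)/(mp)}$, where $p$ bounds the group-label probabilities from below.

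## 5 LOWER BOUNDS

**Theorem 5 (Optimality).** *There is an absolute constant $c_0>0$ with the following property. Let $d=n\ge5$, $m\ge1$ and $0<\delta\le1/100$. Consider any learner, possibly randomized, that is given $\psi$, $\pi$, $\widehat\eta$ and $m$ examples and outputs a classifier $\bar h$.*

*(a) For every $p\in(0,1/n]$ and $\bar\rho\ge0$, there is an unconstrained problem with a continuous convex loss taking values in $[0,R]$, with $\min_i\pi_i\ge p$ and $\mathbf E\|\widehat\eta-\eta\|_\infty\le\bar\rho$, on which*
$$L(\bar h)-L^*\ge c_0R\min\Big\{1,\ \frac{\bar\rho}p+\sqrt{\frac{n\ln(n/\delta)}{mp}}\Big\}$$
*with probability greater than $\delta$.*

*(b) There is an unconstrained problem with a convex loss that is $G$-Lipschitz in $\ell_1$, and with $\widehat\eta=\eta$, on which $L(\bar h)-L^*\ge c_0G\min\{1,n/\sqrt m\}$ with probability at least $1/4$.*

All these problems have $L^*=0$. Turning the loss into a constraint with threshold zero gives the same lower bounds for constraint violation.

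Part (a) matches Theorem 2(a) whenever the rate is at most $R$. In particular, $\ln(1/\delta)$ has to be multiplied by $n$. For balanced classes, an exact model and constant $\delta$, the optimal rate is $n\sqrt{\ln n/m}$ for 1-stable functions and $n/\sqrt m$ for 1-Lipschitz functions.

## 6 CONCLUSION

We have determined the minimax rate of constrained classification for stable losses and constraints, which need not be convex or Lipschitz. Convexity is used only to make the selection of a target efficient. Two questions remain: which non-convex metrics allow efficient selection, and how the optimal rate depends on the whole vector $\pi$ rather than its smallest entry.

## References

[1] H. Narasimhan. Learning with complex loss functions and constraints. In *AISTATS*, 2018.

[2] H. Narasimhan, H. G. Ramaswamy, A. Saha, and S. Agarwal. Consistent multiclass algorithms for complex performance measures. In *ICML*, 2015.

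[3] S. K. Tavker, H. G. Ramaswamy, and H. Narasimhan. Consistent plug-in classifiers for complex objectives and constraints. In *NeurIPS*, 2020.

[4] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 25(367):1–81, 2024.

[5] E. Chzhen, M. Hebiri, and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

[6] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. In *ICML*, 2024.

[7] W. Kotłowski, M. Wydmuch, and K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.

[8] H. G. Ramaswamy, H. Narasimhan, and S. Agarwal. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287, 2015.

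[9] L. E. Celis, L. Huang, V. Keswani, and N. K. Vishnoi. Classification with fairness constraints: A meta-algorithm with provable guarantees. In *FAT\**, 2019.

[10] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 2019.

[11] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[12] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[13] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

[14] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

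[16] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint, 2019.

[17] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

## A PROOFS OF THE UPPER BOUNDS

Let $H=r\ln(1+s)$. Since $16e<44$, $\ln(16e)<4$ and $n\ge2$, both modes satisfy
$$J\ \ge\ 2r\ln(16es)+2\ln(4/\delta)\ \ge\ H+\ln(4/\delta). \tag{4}$$

### A.1 Deviation Bounds

We start with a standard multiplicative Chernoff bound.

**Lemma 6.** *Let $U_1,\dots,U_T\in[0,1]$ be adapted to a filtration, and let $m_t$ be the conditional mean of $U_t$ given the past. Write $\bar U$ and $\bar m$ for the averages. For $x>0$, each of*
$$a\bar U\le\bar m+\frac x{\tau T},\qquad a\bar m\le\bar U+\frac x{\tau T}$$
*fails with probability at most $e^{-x}$.*

*Proof.* By convexity, the conditional mean of $e^{\pm\tau U_t}$ is at most $\exp((e^{\pm\tau}-1)m_t)$. Also $e^\tau-1\le\tau/a$ and $1-e^{-\tau}\ge\tau a$. Hence $\exp(\tau\sum_t(U_t-m_t/a))$ and $\exp(\tau\sum_t(am_t-U_t))$ have expectation at most 1. Apply Markov's inequality and $a\le1$. ∎

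**Lemma 7 (Uniform Relative Deviations).** *With probability at least $1-\delta/2$, for all $W\in\mathcal W$,*
$$a\widehat V(W)\le V(W)+\sigma\qquad\text{and}\qquad aV(W)\le\widehat V(W)+\sigma .$$

*Proof.* For a matrix $A$ of non-negative integers, define
$$\chi_A=f_A-f_{2\lfloor A/2\rfloor},\qquad \operatorname{len}(A)=\sum_{c:\,A_c\ge1}\ln\big(sA_c(A_c+1)\big).$$
The entries of $A-2\lfloor A/2\rfloor$ lie in $\{0,1\}$, and $\widehat\eta(x)$ is a probability vector. So $0\le\chi_A\le1$. Since $\sum_{u\ge1}1/(u(u+1))=1$, we have
$$\sum_Ae^{-\operatorname{len}(A)}=(1+1/s)^{dn}\le e^r .$$
Apply both parts of Lemma 6 to each $\chi_A$ on $S_1$, with $x_A=\operatorname{len}(A)+r+\ln(4/\delta)$. All the resulting inequalities hold together with probability at least $1-\delta/2$.

Now let $W\in\mathcal W$ and $A^\ell=\lfloor2^\ell W\rfloor$ for $\ell\ge0$. We have $\lfloor A^0/2\rfloor=0$ and $\lfloor A^{\ell+1}/2\rfloor=A^\ell$. The map $W\mapsto f_W$ is continuous and positively homogeneous, so telescoping gives
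$$f_W=\sum_{\ell\ge0}2^{-\ell}\chi_{A^\ell}.$$
We sum the inequalities for $\chi_{A^\ell}$ with weights $2^{-\ell}$. It remains to show that $\sum_\ell2^{-\ell}x_{A^\ell}\le J$.

Fix a cell with $W_c>0$, and let $\ell_0$ be the first level with $A^{\ell_0}_c\ge1$. Then $2^{-\ell_0}\le W_c<2^{1-\ell_0}$, so $A_c^{\ell_0+u}+1\le2^{u+1}$ for $u\ge0$. The contribution of this cell to $\sum_\ell2^{-\ell}\operatorname{len}(A^\ell)$ is at most
$$W_c\sum_{u\ge0}2^{-u}\big(\ln s+(u+1)\ln4\big)=2W_c\ln(16s).$$
As $\|W\|_1\le r$, we obtain $\sum_\ell2^{-\ell}x_{A^\ell}\le2r\ln(16s)+2r+2\ln(4/\delta)$. This is at most $J$ by (4). ∎

### A.2 Proof of Theorem 1

For $W\in\mathcal W$ and any $j$, consider $|\sum_iW_{ij}(\eta_i(x)-\widehat\eta_i(x))|$. In column mode it is at most $\|\eta(x)-\widehat\eta(x)\|_\infty$, because the column sums of $W$ are at most 1. In cell mode it is at most $\frac12\|\eta(x)-\widehat\eta(x)\|_1$, because $W_{ij}\in[0,1]$. Hence, for every $h$,
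$$\langle W,C[h]\rangle\le V(W)+\rho,\qquad V(W)\le\langle W,C[h_W]\rangle+\rho. \tag{5}$$

Fix $S_1$ in the event of Lemma 7. Then $a\langle W,C[h]\rangle\le\widehat V(W)+\sigma+\rho$ for all $W\in\mathcal W$, which proves (i).

For (ii), the definition of the deficiency, Lemma 7 and (5) give, for all $W\in\mathcal W$,
$$a^2\langle W,\Gamma\rangle\le a\widehat V(W)+\operatorname{def}(\Gamma)\le\langle W,C[h_W]\rangle+\operatorname{def}(\Gamma)+\rho+\sigma. \tag{6}$$

*Step 1: the observed shortfall.* Define
$$\Phi(\theta)=\sum_b\ln\Big(1+\sum_{c\in b}e^{\theta_c}\Big).$$
Then $\Phi(0)=H$ and $\Phi\ge N$. By $\ln(1+u)\le u$,
$$\Phi(\theta^t)-\Phi(\theta^{t-1})\le\sum_cW^t_c\big(e^{\tau a^5\Gamma_c-\tau Z^t_c}-1\big).$$
For $u\in[0,\tau]$ and $z\in\{0,1\}$, we have $e^{u-\tau z}-1\le(e^u-1)-(1-a)z\le u/a-\tau az$. Therefore
$$\Phi(\theta^t)-\Phi(\theta^{t-1})\le\tau a\big(a^3\langle W^t,\Gamma\rangle-\langle W^t,Z^t\rangle\big). \tag{7}$$

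The matrix $W^t\in\mathcal W$ is determined by the past, and the conditional mean of $Z^t$ is $C[h^t]$. By Lemma 6, with probability at least $1-\delta/4$,
$$\frac aT\sum_t\langle W^t,C[h^t]\rangle\le\frac1T\sum_t\langle W^t,Z^t\rangle+\frac{\ln(4/\delta)}{\tau T}.$$
Sum (7) over $t$, and use this inequality together with (6) multiplied by $a$. Since $\theta^T=\tau T(a^5\Gamma-\bar Z)$, we get
$$\Delta:=N(a^5\Gamma-\bar Z)\le\frac{H+\ln(4/\delta)}{\tau T}+\operatorname{def}(\Gamma)+\rho+\sigma\le\operatorname{def}(\Gamma)+\rho+2\sigma .$$
In particular, $7\tau+\Delta/p\le\kappa$.

*Step 2: column mode.* Apply Lemma 6 to each cell, with $x=\ln(4dn/\delta)\le J/n$. With probability at least $1-\delta/4$, we have $a\bar Z_{ij}\le C_{ij}[h^0]+\sigma/n$ for all $i,j$. Then
$$a^6\Gamma_{ij}\le a\bar Z_{ij}+\max_{i'}\,(a^5\Gamma_{i'j}-\bar Z_{i'j})_+\le C_{ij}[h^0]+pq_j\le C_{ij}[h^0]+\pi_iq_j .$$
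The last expression equals $(1+\|q\|_1)C_{ij}[\bar h]$, and $\|q\|_1=\Delta/p+\tau$. So $C[\bar h]\ge e^{-7\tau-\Delta/p}\Gamma\ge e^{-\kappa}\Gamma$.

*Step 3: cell mode.* Apply Lemma 6 to $\langle W,Z^t\rangle$ for each of the $e^H$ matrices $W\in\{0,1\}^{d\times n}$, with $x=H+\ln(4/\delta)$. With probability at least $1-\delta/4$, we have $N(a\bar Z-C[h^0])\le\sigma$. Write
$$\Gamma-C[h^0]=(1-a^6)\Gamma+a(a^5\Gamma-\bar Z)+(a\bar Z-C[h^0]).$$
Subadditivity of $N$ gives $N(\Gamma-C[h^0])\le6\tau+\Delta+\tau\le\kappa$. Both matrices have mass one, so their $\ell_1$ distance is $2N(\Gamma-C[h^0])\le2\kappa$. ∎

### A.3 Proofs of Theorems 2 and 3

The target $\widehat\Gamma$ depends only on $S_1$. So with probability at least $1-\delta$, part (i) of Theorem 1 and the conclusion of part (ii) for $\widehat\Gamma$ both hold. By (i), $C[h^*]$ is feasible for either rule, and hence $\widehat\Gamma\in\mathcal F$. Stability in column mode, or the Lipschitz property with $R=2G$ in cell mode, gives
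$$L(\bar h)\le\psi(\widehat\Gamma)+R\kappa,\qquad g_k(\bar h)\le\epsilon_k+R\kappa\quad\forall k. \tag{8}$$

(a) The tolerance rule gives $\psi(\widehat\Gamma)\le L^*$ and $\operatorname{def}(\widehat\Gamma)\le\bar\rho+\sigma$. Thus $\kappa\le2\bar\rho/p+10\tau$, and (8) proves the claim.

(b) Put $u=\operatorname{def}(\widehat\Gamma)/p$ and $E=\rho/p+10\tau$, so that $\kappa\le u+E$. Comparing $\widehat\Gamma$ with $C[h^*]$ gives
$$\psi(\widehat\Gamma)+\Lambda u\le L^*+\Lambda E. \tag{9}$$
Since $R\le\Lambda$, (8) and (9) yield $L(\bar h)\le L^*+(\Lambda+R)E=L^*+(3+2B)RE$.

By (3) and (8), $L^*\le\psi(\widehat\Gamma)+\frac\Lambda2(u+E)$. Together with (9), this gives $u\le3E$. Hence $\kappa\le4E$, and (8) bounds the violations. ∎

### A.4 Proof of Theorem 4

Apply Lemma 6 with $x=J$ to the indicator of each stratum. Note that $\sigma\le\tau\mu_z$. Outside an event of probability at most $2de^{-J}\le\delta$, every stratum satisfies
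$$a\widehat\mu_z\le(1+\tau)\mu_z\le\mu_z/a,\qquad \widehat\mu_z\ge(a-\tau)\mu_z\ge(1-2\tau)\mu_z\ge e^{-4\tau}\mu_z .$$
The last step uses $\tau\le1/4$. Thus $e^{-6\tau}\mu_z\le a^2\widehat\mu_z\le\mu_z$.

The upper bound gives $\Gamma(P[h^*])\le C[h^*]$. The deficiency is entrywise non-decreasing, so $\operatorname{def}(\Gamma(P[h^*]))\le\rho+\sigma$. The lower bound turns $C[\bar h]\ge e^{-\kappa}\Gamma(\widehat P)$ into $P[\bar h]\ge e^{-\kappa-6\tau}\widehat P$. Now repeat Section A.3 with $\kappa+6\tau$ in place of $\kappa$ and with $E=\rho/p+16\tau$. ∎

## B PROOF OF THEOREM 5

In each construction we bound the failure probability under a prior on distributions. Some distribution in the support then has at least that failure probability. We condition throughout on the learner's internal randomness.

### B.1 A Family of Distributions

Let $k=2\lfloor(n-1)/4\rfloor$. Then $k$ is even, $2k<n$ and $k\ge n/4$. Cut the grid $[k]^2$ into $Q=k^2/4$ squares of size $2\times2$. For $\gamma\in(0,1/2]$ and $\omega\in\{\pm1\}^Q$, put
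$$w_{ij}=1+\gamma\,\omega_b(-1)^{i+j},$$
where $b$ is the square containing $(i,j)$. Every row and column of $w$ sums to $k$.

The distribution $D_\omega$ has a point $x_{ij}$ of mass $2pw_{ij}/k$ for each $(i,j)\in[k]^2$. The label of $x_{ij}$ is uniform on $\{i,k+j\}$. Each class above $2k$ has one point of its own, of mass $(1-2kp)/(n-2k)\ge p$. The first $2k$ classes have probability exactly $p$. Neither $\pi$ nor $\eta$ depends on $\omega$, and we set $\widehat\eta=\eta$.

For $i,j\in[k]$, define three types of target:
$$\Gamma^\circ_{ij}=\frac p{2k},\qquad\Gamma^\circ_{k+j,\,j}=\frac p2,\qquad\Gamma^\circ_{k+j,\,n}=\frac p2 .$$
With $c$ ranging over these cells, let
$$\psi_1(C)=R\max_c\,(1-C_c/\Gamma^\circ_c)_+,\qquad\psi_2(C)=G\sum_c(\Gamma^\circ_c-C_c)_+ .$$
Both losses are continuous and convex, $\psi_1$ takes values in $[0,R]$, and $\psi_2$ is $G$-Lipschitz. Consider the classifier that predicts $j$ at $x_{ij}$ with probability $1/(2w_{ij})$, and predicts $n$ otherwise. It meets every target, so $L^*=0$ for both losses.

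**Structure of good classifiers.** For a classifier $h$, let
$$u_{ij}=h_j(x_{ij}),\quad y_{ij}=w_{ij}u_{ij},\quad v_{ij}=\sum_{l\in[k]\setminus\{j\}}h_j(x_{il}),\quad v'_{ij}=\sum_{l\in[k]\setminus\{j\}}w_{il}h_j(x_{il}).$$
Then $\frac kpC_{ij}[h]=y_{ij}+v'_{ij}$ and $v_{ij}/2\le v'_{ij}\le2v_{ij}$.

Let $\zeta_0,\zeta_1,\zeta_2$ be the sums of $(\Gamma_c^\circ-C_c[h])_+/(pk)$ over the three types of target, in order, and let $\zeta=\zeta_0+\zeta_1+\zeta_2$. The second type gives $\sum y_{ij}\ge k^2(\frac12-\zeta_1)$. Since $\sum w_{ij}=k^2$, the third type gives $\sum(y_{ij}+v'_{ij})\le k^2(\frac12+\zeta_2)$. Hence $\sum v'_{ij}\le k^2(\zeta_1+\zeta_2)$. The first type then gives $\sum(\frac12-y_{ij})_+\le k^2\zeta_0+\sum v'_{ij}\le k^2\zeta$. Using $|z|=z+2(-z)_+$, we conclude that
$$\sum_{i,j}|y_{ij}-\tfrac12|\le3k^2\zeta,\qquad\sum_{i,j}v_{ij}\le2k^2\zeta. \tag{10}$$

**The posterior.** Let $\omega$ be uniform. The likelihood factors over the squares, so the signs are independent given the sample. The posterior log-odds of $\omega_b$ are
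$$O_b=(n_b^+-n_b^-)\ln\frac{1+\gamma}{1-\gamma},$$
where $n_b^+$ and $n_b^-$ count the examples in square $b$ with $i+j$ even and odd, respectively. Given $\omega$, the difference $n_b^+-n_b^-$ has mean $8mp\gamma\omega_b/k$ and variance at most $8mp/k$. The logarithm is at most $3\gamma$. So $\mathbf E|O_b|\le3(\nu+\sqrt\nu)$, where $\nu=8mp\gamma^2/k$.

For a parameter $\xi\ge1$, choose
$$\gamma=\min\Big\{\frac12,\sqrt{\frac{k\xi}{8\cdot10^4\,mp}}\Big\}.\qquad\text{Then }\ \mathbf E|O_b|\le\frac\xi{32}. \tag{11}$$

### B.2 The Sampling Term in Part (a)

Take $\xi=\ln(Q/\delta)$ and $\beta=\gamma/200$. Say that $h$ is *good for $\omega$* if $\psi_1(C[h])\le R\beta$ under $D_\omega$. Call the cell $(i,j)$ *exposed* if
$$(1-\gamma)u_{ij}+2v_{ij}<(1-\beta)/2 .$$
This property depends only on $h$. If an exposed cell has $w_{ij}=1-\gamma$, then $C_{ij}[h]<(1-\beta)\Gamma^\circ_{ij}$, so $h$ is not good. An exposed cell therefore determines the sign of its square in every $\omega$ for which $h$ is good.

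Suppose that $h$ is good for some $\omega$. Then $\zeta\le3\beta/2$, and (10) gives
$$\sum_{i,j}\big(|y_{ij}-\tfrac12|+2v_{ij}\big)\le7k^2\zeta\le42Q\beta .$$
A cell with $w_{ij}=1+\gamma$ satisfies $(1-\gamma)u_{ij}\le(1-\gamma)/2+|y_{ij}-\frac12|$. If it is not exposed, it contributes at least $(\gamma-\beta)/2\ge\gamma/4$ to the sum. Each square has two cells with $w_{ij}=1+\gamma$. So at most $84Q\beta/\gamma\le Q/2$ squares have no exposed cell.

Thus, for every $h$, the set of $\omega$ for which $h$ is good is either empty or contained in a subcube that fixes at least $Q/2$ signs.

By (11) and Markov's inequality, $\mathbf P(|O_b|>\xi/4)\le1/8$. By Markov's inequality again, with probability at least $1/2$ at most $Q/4$ squares have $|O_b|>\xi/4$. For every other square, both signs have posterior probability at least $\frac12e^{-\xi/4}$. On this event, the posterior probability that the learner's output is good is at most
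$$\big(1-\tfrac12e^{-\xi/4}\big)^{Q/4}\le\exp\big(-Q^{3/4}\delta^{1/4}/8\big)\le\exp(-\delta^{1/4}/8).$$
The regret therefore exceeds $R\gamma/200$ with probability at least
$$\tfrac12\big(1-e^{-\delta^{1/4}/8}\big)\ge\delta^{1/4}/18>\delta ,$$
where we used $\delta\le1/100$.

Finally, $Q\ge k/2\ge n/8$ and $n/\delta\ge64$, so $\xi\ge\frac12\ln(n/\delta)$. Hence $\gamma$ is at least a constant multiple of $\min\{1,\sqrt{n\ln(n/\delta)/(mp)}\}$.

### B.3 The Model Error Term in Part (a)

Assume $\bar\rho>0$, and let $\rho_0=\min\{\bar\rho,p\}$. Take $2m$ pairs of points, each point having mass $\rho_0/(2m)$. In each pair one point has label 1 and the other has label 2. Under the prior, the assignments are uniform and independent across pairs. Add one point with a deterministic label for each class, so that classes 1 and 2 have probability $p$ and the others have probability $(1-2p)/(n-2)\ge p$.

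Let $\widehat\eta$ be uniform on $\{1,2\}$ at the paired points and exact elsewhere. Then $\mathbf E\|\widehat\eta-\eta\|_\infty=\rho_0$. Use the convex loss $R\big(1-(C_{11}+C_{22})/(2p)\big)_+$, for which $L^*=0$.

Write the misclassified mass on the paired points as $\rho_0U$, where $U\in[0,2]$. At least $m$ pairs are absent from the sample. Given the sample, each of them has expected misclassified mass at least $\rho_0/(2m)$. So $\mathbf EU\ge1/2$, and hence $\mathbf P(U>1/4)\ge1/8>\delta$. On this event the regret is at least $R\rho_0/(8p)=\frac R8\min\{1,\bar\rho/p\}$.

Choosing whichever of the two constructions gives the larger bound proves part (a).

### B.4 Part (b)

Use the family of Section B.1 with $p=1/n$, $\xi=1$ and the loss $\psi_2$, whose value is $Gpk\zeta$. In each square $b$, fix a cell $(i,j)$ with $i+j$ even. From the learner's output, guess $\omega_b=-1$ if $u_{ij}>1/2$, and guess $\omega_b=1$ otherwise. A wrong guess implies $|y_{ij}-\frac12|\ge\gamma/2$.

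By (11), any guess is wrong with probability at least
$$\mathbf E\frac1{1+e^{|O_b|}}\ge\frac12-\frac14\mathbf E|O_b|\ge0.49 .$$
So with probability at least $1/4$, more than $Q/4$ guesses are wrong. In that case (10) gives $3k^2\zeta\ge Q\gamma/8$, that is, $\zeta\ge\gamma/96$. As $pk\ge1/4$, the regret is at least $G\gamma/384$. By (11), $\gamma$ is at least a constant multiple of $\min\{1,n/\sqrt m\}$. ∎
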